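# The Price of Unknown Variances in Quantum Mean Estimation: Tight Bounds via Subspace Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can estimate a scalar mean with error of order $1/n$ from $n$ queries, without knowing the variance. For random vectors, the standard quantum estimator spreads its error evenly over all $d$ coordinates, so it appears valuable to know which coordinates vary most. Cornelissen, Hamoudi and Jerbi (STOC 2022) asked whether such knowledge is needed in $\ell_p$ norms, singling out $p<2$. We answer this question for every $p$. Up to polylogarithmic factors, not knowing the variances multiplies the optimal $\ell_p$ error, in the worst case, by
$$n^{\frac12-\frac{1}{2\lceil p/2\rceil}}.$$
Thus ignorance is essentially free for $p\le2$, its cost jumps just after each even integer, and in $\ell_\infty$ it can erase almost the entire quantum speedup. Our estimator borrows a design from private optimization: pilot samples identify a small subspace, and the isotropic noise is confined to it. The matching lower bound rests on a theorem about quantum queries to noisy functions with limited independence.

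## 1 Introduction

Monte Carlo computations often estimate many expectations at once: given access to a random vector $X\in\mathbb R^d$, the task is to approximate $\mu=\mathbb EX$. Let $\sigma_j$ be the standard deviation of $X_j$. With $n$ classical samples, the coordinatewise median of means has $\ell_p$ error $\tilde O(\|\sigma\|_p/\sqrt n)$. Revealing $\sigma$ to a classical estimator does not improve this rate.

The quantum estimator of Cornelissen, Hamoudi and Jerbi [6] has error $\tilde O(\|\sigma\|_2/n)$ in every coordinate. Its $\ell_p$ bound therefore carries a factor $d^{1/p}$, and many coordinates of small variance can spoil the estimate of an important one. Someone who knows $\sigma$ can run it on the high-variance coordinates only. This can beat both bounds above by a factor of about $\sqrt n$. The closing discussion of [6] asks whether prior bounds on the variances are truly useful in $\ell_p$ norms, particularly for $p<2$. The question is also recorded in [20, Problem 28].

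We approach it through an idea of Zhou, Wu and Banerjee [24]. Private SGD also suffers from isotropic noise. They observed that an auxiliary sample too small to solve the problem can still locate the subspace where the gradients are large, after which noise need only enter that subspace. Our estimator has the same two parts.

*1) Subspace identification.* For each dyadic $k$, pilot samples select $O(k)$ coordinates and certify a bound on the truncated second moments of all the others.

*2) Projected estimation.* The isotropic quantum estimator is run on each selected coordinate subspace. The remaining coordinates are estimated classically.

In [24] the auxiliary data are public and free. Here they cost queries, and they must expose events of probability far below $1/n$. The cost of this step turns out to be the entire price of not knowing $\sigma$. Our results are as follows.

**Error rates.** Sort the standard deviations as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and put
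$$w_k=\big\|(\sigma_{(i)})_{i\ge k}\big\|_p,\qquad \rho=\max_{1\le k\le n}\sqrt k\,w_k. \tag{1}$$
When $\sigma$ is known, the optimal error is $\tilde\Theta(\rho/n)$. With no information about $\sigma$, our estimator achieves
$$\|\hat\mu-\mu\|_p\le\tilde O\Big(\rho\,n^{-\frac12-\frac1{2r}}\Big),\qquad r=\lceil p/2\rceil. \tag{2}$$

**A matching lower bound.** No estimator improves the exponent in (2), even when $d$ is polynomial in $n$. Ignoring logarithms, the worst-case ratio between the two errors is a staircase in $p$.

| $p$ | $[1,2]$ | $(2,4]$ | $(4,6]$ | $(2r-2,2r]$ | $\infty$ |
|---|---|---|---|---|---|
| Price of unknown variances | $1$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2-1/(2r)}$ | $n^{1/2-o(1)}$ |

**Limited independence plus noise.** Take an $h$-wise independent function, keep each value with probability $\lambda$, and resample the others. We show that distinguishing the result from a random function takes $\Omega(\lambda^{-(h+1)/(h+2)})$ quantum queries, for every domain and alphabet. The staircase arises because $\ell_p$ can accommodate such a hidden function when $p>2h$.

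**Related work.** Kothari and O'Donnell [14] obtained the optimal scalar estimator. Heinrich [12] ruled out a worst-case speedup in high dimension, and [6] determined the Euclidean rate under a trace bound. Later work removed logarithmic factors [19], made the error unbiased and isotropic [17], and weakened the moment assumption [15]. These bounds use a single aggregate moment. We know of no earlier upper bound on the price polynomially below $\sqrt n$, and no polynomial lower bound. The cost of unknown covariance under differential privacy is studied in [9].

Our identification step combines three known ideas: a product-space form of the subset-finding walk [1, 5, 16], the random rescaling of priority sampling [7], and list updates in the style of quantum minimum finding [8].

On the lower-bound side, the case $h=1$ is Zhandry's semi-constant distribution [22]. His bound gives $\Omega(\lambda^{-1/2})$ queries, which is too weak to imply any price. Our exponent is that of the $(h+1)$-sum problem [4]; see [2, 3, 13] for recent methods for related problems. A planted tuple of constant size does not suffice here, because the hidden coordinate needs a much larger variance than all the others. Our proof purifies the input as in compressed oracles [23]. Bounded independence plus noise comes from classical pseudorandomness [11]. The known-variance lower bound adapts the bandwidth view of the Heisenberg limit [10].

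## 2 Preliminaries

We use the binary oracle model of [6]. The input is a random vector $X:\Omega\to\mathbb R^d$ on a finite probability space $(\Omega,P)$, with values written in a fixed finite encoding. It is accessed through unitaries satisfying
$$U_P|0\rangle=\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle,\qquad B_X|\omega\rangle|z\rangle=|\omega\rangle|z\oplus X(\omega)\rangle.$$
A query is one use of either unitary or its inverse, possibly controlled. Only queries are counted.

**Notation.** The quantities $w_k$ and $\rho$ are as in (1), with $w_k=0$ for $k>d$. We write $\sigma(X)$ for the vector of standard deviations of $X$. Constants $c,C$ may depend on $p,r,h$, and $\tilde O$ hides powers of $\log(2nd)$.

**Definition 1 (Price of adaptation).** Let $\mathrm{opt}_n(\sigma)$ be the infimum of all $\varepsilon$ such that some $n$-query estimator, given $\sigma$, has $\ell_p$ error at most $\varepsilon$ with probability at least $2/3$ whenever $\sigma(X)\le\sigma$ coordinatewise. Let $\mathrm{Price}_p(n,d)$ be the infimum of all $\Gamma$ such that a single $n$-query estimator satisfies, for every input,
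$$\Pr\big[\|\hat\mu-\mu\|_p\le\Gamma\cdot\mathrm{opt}_n(\sigma(X))\big]\ge2/3.$$

Besides Grover search, we use two known algorithms.

**Fact 1** ([6, Theorem 3.4], in the form of [19, Theorem I.2]; see [14] for $d=1$). With $O(n\log(2d/\delta))$ queries and no prior information, one can output $\hat\mu$ such that $\|\hat\mu-\mu\|_\infty\le\|\sigma(X)\|_2/n$ with probability at least $1-\delta$.

**Fact 2** (Fixed-point amplification [21]). Let $\Psi$ be a state and $\Pi$ a projector with $\|\Pi\Psi\|^2\ge\varepsilon$. One copy of $\Psi$ can be brought within trace distance $\zeta$ of $\Pi\Psi/\|\Pi\Psi\|$ by $O(\varepsilon^{-1/2}\log(2/\zeta))$ operations of the forms $e^{i\phi|\Psi\rangle\langle\Psi|}$ and $e^{i\phi\Pi}$.

## 3 Projected Quantum Mean Estimation

Fix an integer $r\ge1$. Take $n=K^r\ge16$ with $K$ a power of two, and set
$$N=nK=n^{1+1/r},\qquad \mathcal D=\{1,2,4,\dots,K\},\qquad m_k=N/k.$$
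Adding zero coordinates if needed, assume $d\ge2K$. Let $L=\lceil C\log(2nd)\rceil$ with $C$ sufficiently large.

> **Algorithm 1: Projected Quantum Mean Estimation**
>
> 1. Let $\bar\mu$ be the coordinatewise median of $L$ sample means, each of $n$ classical samples. Set $Y=X-\bar\mu$.
> 2. For each $k\in\mathcal D$, compute a coordinate set $J_k$ and a threshold $t_k$ by Theorem 1. Put $H_k=\bigcup_{k'\le k}J_{k'}$ and $a_k=t_k\sqrt{m_k}$.
> 3. For each $k\in\mathcal D$ with $k<K$, project $Y$ onto the coordinates $I_k=H_{2k}\setminus H_k$ and clip each entry to $[-a_k,a_k]$. Apply Fact 1 to this vector. On $I_k$, output $\bar\mu$ plus the result.
> 4. On $I_K=[d]\setminus H_K$, output $\bar\mu$.

We will have $J_1=\emptyset$, so the sets $I_k$ partition $[d]$.

### 3.1 Subspace Identification

No estimator can certify an upper bound on a variance, since the variance may come from an extremely rare event. At level $k$ we instead certify a second moment that discounts events rarer than $1/m_k$.

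A *pilot* at level $k$ consists of $r$ groups of $b=n/k$ independent copies $Y^{(g,s)}$ of $Y$. Each copy receives an independent uniform label $u_{g,s}\in\{1,\dots,m_k\}$. The pilot gives coordinate $j$ the score
$$T_j=\min_{g\le r}\ \max_{s\le b}\ \frac{|Y^{(g,s)}_j|}{\sqrt{u_{g,s}}}. \tag{3}$$
A high score requires $r$ independent witnesses. The chance of a false alarm is therefore of order $\sigma_j^{2r}$, which can be summed against an $\ell_p$ bound when $p\le2r$.

We select the coordinates with the best scores over about $n$ pilots. Drawing all these pilots would be too expensive. However, only $\tilde O(k)$ of them change the list of leaders, and we can jump from one change to the next with $\tilde O(b)$ queries.

**Theorem 1 (Subspace Identification).** *Let $1\le p\le2r$ and suppose $\mathbb EY_j^2\le2\sigma_j^2$ for all $j$. With $\tilde O(n)$ queries and no knowledge of $\sigma$, one can compute sets $J_k$ of size $2k-2$ and numbers $t_k\ge0$ such that, with probability at least $0.9$, the following hold for all $k\in\mathcal D$.*

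*(a) $t_k\le\Lambda\rho\,k^{-1/2-1/p}$, where $1\le\Lambda=\tilde O(1)$.*

*(b) Every $j\notin J_k$ satisfies*
$$\mathbb E\min\{Y_j^2,\,m_kt_k^2\}\le2t_k^2\qquad\text{and}\qquad\Pr\big[|Y_j|>t_k\sqrt{m_k}\big]\le2/m_k.$$

The proof is in Appendix A. Second moments are the only distributional assumption, and $d$ enters only through logarithms.

### 3.2 Error Rate Analysis

The error of Algorithm 1 has three sources: clipping bias, quantum noise inside the selected subspaces, and sampling error outside them. Each is $\tilde O(\rho/\sqrt N)$.

**Theorem 2 (Unknown Variances).** *Let $1\le p\le2r$. Algorithm 1 makes $\tilde O(n)$ queries. For every input $X$, with probability at least $2/3$,*
$$\|\hat\mu-\mu\|_p\le\tilde O\Big(\rho\,n^{-\frac12-\frac1{2r}}\Big),$$
*where $\rho$ is computed from $\sigma(X)$.*

To turn this into a bound on the price, we need the optimal error of an informed estimator.

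**Theorem 3 (Known Variances).** *For all $p\in[1,\infty]$, $n\ge1$ and $\sigma$, we have $\mathrm{opt}_n(\sigma)\ge\rho/(3000n)$. Conversely, an estimator given $\sigma$ achieves error $\tilde O(\rho/n)$ with $\tilde O(n)$ queries and probability at least $2/3$.*

For $r=1$ the two rates coincide. Hence prior bounds on the variances save at most polylogarithmic factors when $p\le2$. Both theorems are proved in Appendix B.

## 4 Lower Bounds on Adaptation

For $p>2$, our estimator needs several witnesses to recognize an important coordinate. We now show that the resulting cost is unavoidable. In this section a query to $f:\Omega\to\mathcal A$ is any unitary $\sum_\omega|\omega\rangle\langle\omega|\otimes W_{\omega,f(\omega)}$, where the unitaries $W_{\omega,a}$ do not depend on $f$.

**Theorem 4 (Limited Independence plus Noise).** *Let $\Omega,\mathcal A$ be finite sets and $1\le h\le|\Omega|$. Let $s:\Omega\to\mathcal A$ be a random function whose values at any $h$ distinct points are independent and uniform. Independently for each $\omega$, let $f_\lambda(\omega)$ equal $s(\omega)$ with probability $\lambda$, and a fresh uniform value otherwise. If $\lambda\le1/n$, then every $n$-query quantum algorithm satisfies*
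$$\big|\Pr[\text{accept }f_\lambda]-\Pr[\text{accept }f_0]\big|\le C_h\Big(\sqrt{n\lambda}+\sqrt{n^{h+2}\lambda^{h+1}}\Big).$$

We apply this with $s$ a random polynomial of degree less than $h$ over $\mathbb F_q$. The vector $X$ has one coordinate for each of the $q^h$ candidates, indicating agreement with $f_\lambda$ at a random point. A wrong candidate has standard deviation of order $q^{-1/2}$. Together the wrong candidates have $\ell_p$ norm of order $q^{h/p-1/2}$, which is negligible for large $q$ when $p>2h$.

An informed estimator concentrates on coordinate $s$ and has error $O(\sqrt\lambda/n)$. An uninformed one misses that coordinate and has error $\Omega(\lambda)$.

**Theorem 5 (Cost of a Hidden Coordinate).** *Let $h\ge1$ be an integer and $p\in(2h,\infty]$. For $n\ge C$ and $d\ge n^C$,*
$$\mathrm{Price}_p(n,d)\ge c\,n^{\frac12-\frac1{2(h+1)}}.$$

Combining the bounds gives our main result. The proofs for this section are in Appendix C.

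**Corollary 1 (Price of Unknown Variances).** *Fix $p\in[1,\infty)$ and let $r=\lceil p/2\rceil$. Then, for $n\ge C$,*
$$c\,n^{\frac12-\frac1{2r}}\ \le\ \mathrm{Price}_p(n,d)\ \le\ \tilde O\big(n^{\frac12-\frac1{2r}}\big).$$
*The lower bound holds when $d\ge n^C$, and the upper bound when $n\ge C\log^C(2d)$.*

*For $p=\infty$, the price is $\tilde O(\sqrt n)$ under the latter condition. For each $\varepsilon>0$, it is at least $c_\varepsilon n^{1/2-\varepsilon}$ when $n\ge C_\varepsilon$ and $d\ge n^{C_\varepsilon}$.*

## 5 Conclusion and Future Work

We have determined the exponent of the price of unknown variances in every $\ell_p$ norm. For $p\le2$, the relevant subspaces can be identified within the budget for estimation. For $p>2$, identification contains a subset-finding problem of order $\lceil p/2\rceil$, which sets the price.

Several refinements remain open. Our bounds differ by polylogarithmic factors, and the lower bound needs $d$ to be a sufficiently large power of $n$. The tradeoff for smaller $d$ would describe how the steps of the staircase form. One could also give the informed estimator the full covariance matrix. Theorem 5 still applies in that setting, but a matching upper bound would require identifying subspaces that are not aligned with the coordinates.

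## A Subspace Identification: Proofs for Section 3.1

We first show how to draw a pilot conditioned on a rare event, and then use this to simulate a long sequence of pilots.

**Lemma 1.** *Let $E$ be a known event depending on $a$ independent samples of $X$ and finitely many known random coins. Suppose $\Pr[E]\ge\varepsilon$. The samples and coins can be drawn conditionally on $E$, within total variation distance $\zeta$, using*
$$O\Big(a+\sqrt{a/\varepsilon}\,\log^2\tfrac{2}{\varepsilon\zeta}\Big)$$
*queries.*

*Proof.* Let $A=B_X(U_P\otimes I)$ and $\psi=A|0\rangle$. Prepare $\Psi=\psi^{\otimes a}\otimes\chi$, where $\chi$ encodes the coins. Apply Fact 2 with the projector onto $E$, and measure. Phases on $E$ need no queries. It remains to implement phases on $\Psi$.

The projectors $I-|\psi\rangle\langle\psi|$ on the $a$ sample registers commute. Their joint eigenspaces are indexed by strings $z\in\{0,1\}^a$. A coherent query to $z_i$ costs $O(1)$ queries: swap register $i$ into a work slot, apply $A^\dagger$, flip a target bit if the slot is nonzero, apply $A$, and swap back.

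Grover search thus computes $\mathrm{OR}(z)$ with error $\eta$ in $O(\sqrt a\log(2/\eta))$ queries. Apply the phase when the result is zero and the coin register is in state $\chi$, then uncompute. This implements $e^{i\phi|\Psi\rangle\langle\Psi|}$ to norm error $O(\sqrt\eta)$ on each eigenspace. The eigenspaces are preserved, so the same bound holds on every state. Taking $\eta$ polynomially small in $\varepsilon\zeta$ proves the lemma. ∎

**Proof of Theorem 1.** We may assume $\rho>0$, since otherwise $Y=0$. Let $\ell=|\mathcal D|$. Fix $k$, and write $b=n/k$ and $m=m_k=Kb$. We list five failure events, each of probability at most $1/(100\ell)$. A union bound over them and over $k$ gives the theorem.

*Tails of a score.* Define
$$\nu_j=\inf\big\{\tau>0:\ \mathbb E\min\{Y_j^2/\tau^2,\,m\}\le2\big\}.$$
Both inequalities in (b) hold whenever $t_k\ge\nu_j$. The boundary case follows by letting $\tau\downarrow\nu_j$.

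The number of integers in $[1,m]$ below $z\ge0$ lies between $\min\{z,m\}-1$ and $z$. Hence $\pi=\Pr[|Y_j|/\sqrt u>\tau]$ is at most $2\sigma_j^2/(m\tau^2)$, and it is at least $1/m$ if $\tau<\nu_j$. By (3),
$$\Pr[T_j>\tau]=\big(1-(1-\pi)^b\big)^r.$$
Using $K^r=n$ and $1-e^{-1/K}\ge1/(2K)$, we obtain
$$\Pr[T_j>\tau]\le\frac1n\Big(\frac{2\sigma_j^2}{\tau^2}\Big)^r,\qquad \Pr[T_j\ge\nu_j]\ge\frac{2^{-r}}n. \tag{4}$$

*An ideal process.* Draw independent pilots at times $1,2,\dots$, and track the coordinatewise maximum of their scores, starting from zero. The *list* consists of the $2k-1$ largest entries of this maximum, with their indices. Ties are broken by index. The new list is a function of the old list and the new pilot, because an unlisted entry can enter only by being raised.

Among the first $i$ pilots, at most $2k-1$ have the property that removing them changes the list. By exchangeability, the list changes at time $i$ with probability at most $2k/i$.

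Give each pilot an independent coin with success probability $1/b$. Call a time *visited* if its coin succeeds or the list changes. Stop at the $R$-th visited time $M^*$, where $R=300\ell Lk$. Let $t_k$ be the last value in the final list, and let $J_k$ consist of the $2k-2$ indices above it.

Put $M=nL$ and $M'=100\ell Rb=3\cdot10^4\ell^2Ln$. The expected number of visits by time $M$ is at most
$$2k(1+\ln M)+M/b\le3kL.$$
Also, $\mathbb EM^*\le Rb$. By Markov's inequality, each of the events $M^*<M$ and $M^*>M'$ has probability at most $1/(100\ell)$. Outside them, the running maximum at time $M^*$ lies between its values at times $M$ and $M'$.

*Property (b).* By (4), the probability that some coordinate $j$ has no score at least $\nu_j$ by time $M$ is at most $d\exp(-2^{-r}L)\le1/(100\ell)$. Outside this event, every $j\notin J_k$ has $\nu_j\le t_k$.

*Property (a).* Let $\Lambda_0=\sqrt2\,(M'/n)^{1/(2r)}$ and $\Lambda=100\ell\Lambda_0$. By (4) and $p\le2r$, coordinate $j$ scores above $\tau$ by time $M'$ with probability at most
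$$\min\{1,(\Lambda_0\sigma_j/\tau)^{2r}\}\le(\Lambda_0\sigma_j/\tau)^p.$$
Take $\tau=\Lambda\rho k^{-1/2-1/p}$, and set aside the $k-1$ coordinates with the largest $\sigma_j$. The expected number of other coordinates scoring above $\tau$ is at most $(\Lambda_0w_k/\tau)^p\le k/(100\ell)$. Except with probability $1/(100\ell)$, this number is at most $k-1$. Then at most $2k-2$ coordinates exceed $\tau$ in total, so $t_k\le\tau$.

*Quantum simulation.* Unvisited pilots leave the list unchanged. Given the current list, the next visited pilot is a fresh pilot conditioned on a known event of probability at least $1/b$. Draw it by Lemma 1 with $a=rb$, $\varepsilon=1/b$ and $\zeta=1/(100\ell R)$. The $R$ draws cost $\tilde O(Rb)=\tilde O(n)$ queries. They can be coupled to agree with the ideal process except with probability $1/(100\ell)$. ∎

## B Proofs for Section 3.2

Throughout, relabel the coordinates so that $\sigma_1\ge\sigma_2\ge\cdots$.

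### B.1 Unknown Variances

**Proof of Theorem 2.** Let $e_j$ be the expected absolute error of the mean of $n$ samples of $X_j$. Then $e_j\le\sigma_j/\sqrt n$. By Markov's and Hoeffding's inequalities, with probability at least $0.99$,
$$|\bar\mu_j-\mu_j|\le4e_j\quad\text{for all }j. \tag{5}$$
Fix such a $\bar\mu$. Since $n\ge16$, we have $\mathbb EY_j^2\le2\sigma_j^2$. Assume that the conclusions of Theorem 1 hold, and that all calls to Fact 1, made with $\delta=1/(100\ell)$, succeed. All of this happens with probability above $2/3$, and the query count is $\tilde O(n)$.

For $j\in I_k$, including $k=K$, let $Z_j$ be $Y_j$ clipped to $[-a_k,a_k]$, and let $\beta_j=\mathbb E(|Y_j|-a_k)_+$. Property (b) gives
$$\mathbb EZ_j^2\le2\min\{t_k,\sigma_j\}^2. \tag{6}$$

*Clipping bias.* Let $j\in I_k$, and let $\kappa$ be the largest power of two not exceeding $\min\{j,k\}$. Property (b) applies to $j$ at every level up to $k$. For $y,a,a'\ge0$ we have
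$$(y-a')_+\le(y-a)_++a\,\mathbf 1[y>a'].$$
Iterating from level $k$ down to level $\kappa$, and using Cauchy–Schwarz on the first term, gives
$$
\begin{aligned}
\beta_j&\le\mathbb E(|Y_j|-a_\kappa)_++\sum_{v\in\mathcal D,\ \kappa\le v<k}a_v\Pr[|Y_j|>a_{2v}]\\
&\le2\sigma_j\sqrt{\kappa/N}+\sum_{v\in\mathcal D,\ \kappa\le v<k}4t_v\sqrt{v/N}.
\end{aligned}
$$
We always have $j\ge\kappa$. If the sum is nonempty, then also $j<2\kappa$. Property (a) therefore yields
$$\beta_j\le\frac1{\sqrt N}\sum_{v\in\mathcal D}\Big(2\sqrt v\,\sigma_j\mathbf 1[j\ge v]+4\Lambda\rho\,v^{-1/p}\mathbf 1[j<2v]\Big).$$
Taking $\ell_p$ norms term by term,
$$\|\beta\|_p\le\ell(2+8\Lambda)\rho/\sqrt N. \tag{7}$$

*Selected coordinates.* For $k<K$ we have $|I_k|\le4k$. By Fact 1 and (6), the error in $j\in I_k$ is at most $\beta_j+\sqrt{8k}\,t_k/n$. Over $I_k$, the second term has $\ell_p$ norm at most
$$(4k)^{1/p}\sqrt{8k}\,t_k/n\le12\Lambda\rho/n\le12\Lambda\rho/\sqrt N.$$

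*Remaining coordinates.* For $j\in I_K$, splitting $Y_j=Z_j+(Y_j-Z_j)$ shows that $e_j\le\sqrt{\mathbb EZ_j^2/n}+2\beta_j$. By (6), the first term has $\ell_p$ norm at most
$$\sqrt{2/n}\,\big(K^{1/p}t_K+w_K\big)\le\sqrt2\,(\Lambda+1)\rho/\sqrt N.$$
Together with (5) and (7), these bounds give $\|\hat\mu-\mu\|_p\le C\ell\Lambda\rho/\sqrt N$. ∎

### B.2 Known Variances

**Proof of Theorem 3.** For the upper bound, read off the coordinates with $\sigma_j=0$ from one sample. For each power of two $k\le n$, apply Fact 1 to the remaining $X_j/\sigma_j$ with $k\le j<2k$. This block has $\ell_p$ error at most $\sqrt k\,w_k/n$. All other coordinates have $j>n$, and (5) estimates them with total error at most $4w_n/\sqrt n$. The sum is $O(\rho\log(2n)/n)$.

For the lower bound, fix $k\le\min\{n,d\}$ attaining $\rho>0$. We first treat a Gaussian oracle and discretize at the end.

*The oracle.* For $\theta\in\mathbb C^d$, define
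$$\psi_\theta(y)=(2\pi)^{-d/4}\exp\Big(-\tfrac14\sum_j(y_j-\theta_j)^2\Big).$$
On $\mathbb C|0\rangle\oplus L^2(\mathbb R^d)$, put $u=(|0\rangle-\psi_\theta)/\sqrt2$ and $U_\theta=I-2uu^{\mathsf T}$, with no complex conjugation. This operator is entire in $\theta$. For real $\theta$, it is a self-inverse unitary that prepares $y\sim\mathcal N(\theta,I)$. Let $X_j=\sigma_jy_j/2$. The binary oracle does not depend on $\theta$.

Suppose $\|\operatorname{Im}\theta\|_2=x>0$. Then $u^{\mathsf T}u=1$ and $\|u\|^2=(1+e^{x^2/2})/2$. On $\operatorname{span}\{u,\bar u\}$, the operator $U_\theta$ has determinant $-1$ and squared Frobenius norm $4\|u\|^4-2$. On the orthogonal complement it is the identity. Hence $\|U_\theta\|=e^\beta$, where $\beta\ge0$ and $2\cosh\beta=1+e^{x^2/2}$.

With $z=x+x^2/2$, we have $e^z-e^{x^2/2}\ge e^x-1\ge z\ge1-e^{-z}$. Thus $\cosh z\ge\cosh\beta$, and
$$\|U_\theta\|\le\exp(x+x^2/2). \tag{8}$$

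*Bandwidth of the final state.* Defer all measurements, and let $\Psi(\theta)$ be the final state of an $n$-query algorithm. Let $g$ be the density of the prior $\mathcal N(0,I/n)$, and put $F(\theta)=\sqrt{g(\theta)}\,\Psi(\theta)$. This is a vector-valued function of unit $L^2$ norm. Let $\xi$ have density $\|\hat F(\xi)\|^2$, where $\hat F$ is the unitary Fourier transform.

The function $F$ is entire. By (8), it has Gaussian decay in real directions, locally uniformly in the imaginary part. Shifting contours and applying Plancherel's identity gives, for $\|\eta\|_2=x$,
$$\mathbb Ee^{-2\langle\eta,\xi\rangle}=\int_{\mathbb R^d}\|F(\theta+i\eta)\|^2\,d\theta\le\exp\big(2nx+\tfrac32nx^2\big).$$
Chernoff's bound then gives $\Pr[\langle v,\xi\rangle>n+t]\le e^{-t^2/(2n)}$ for every unit vector $v$ and $t\ge0$.

For a set $S$ of $k$ coordinates, take a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^k$ points. Let $V$ be the maximum of $(\langle v,\xi\rangle-n)_+$ over the net. Then $\|\xi_S\|_2\le2(n+V)$, and
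$$\mathbb EV^2\le\int_0^\infty\min\{1,5^ke^{-t/(2n)}\}\,dt\le6nk.$$
Since $k\le n$, we get $\mathbb E\|\xi_S\|_2^2\le56n^2$. Consequently the set $G=\{j:\mathbb E\xi_j^2>56n^2/k\}$ has fewer than $k$ elements.

*Error outside $G$.* Let $j\notin G$ and $\Delta=\sqrt k/(160n)$. By Plancherel's identity, translating $F$ by $\Delta$ in coordinate $j$ changes it by at most $\Delta(\mathbb E\xi_j^2)^{1/2}\le1/20$ in norm.

Measuring $F$ produces the joint law of $(\theta,\hat\mu)$. Therefore the error $W_j=\hat\mu_j-\sigma_j\theta_j/2$ is within total variation distance $1/20$ of $W_j+\sigma_j\Delta/2$. Comparing distribution functions gives
$$\Pr\big[|W_j|<\sigma_j\Delta/4\big]\le1/20.$$
For finite $p$, Markov's inequality shows that, with probability at least $0.9$, the coordinates with such small error carry at most half of $\sum_{j\notin G}\sigma_j^p$. In that case
$$\|W\|_p\ge\Delta w_k/8=\rho/(1280n).$$
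For $p=\infty$, use the largest $\sigma_j$ outside $G$.

*Discretization.* Fix a compact set $\Theta$ of prior mass at least $0.99$. Partition a large cube into small cells, and identify each cell with its normalized indicator in $L^2$. Let $\Omega$ consist of the cells and a point $0$ of probability zero. Give the cells their Gaussian masses conditioned on the cube, and evaluate $X$ at their centers. Take $U_P$ to be the reflection exchanging $|0\rangle$ with the resulting state.

As the cube grows and the cells shrink, the state, means and variances converge uniformly on $\Theta$ to the Gaussian ones. For a fine enough partition, the following hold on $\Theta$:

- $\sigma(X)\le\sigma$;
- the mean moves by at most $\rho/(2560n)$ in $\ell_p$;
- $U_P$, extended by the identity, is within $1/(100n)$ of $U_\theta$ in operator norm.

Extend the other operations of any estimator for this finite model by the identity too. Replacing $U_P$ by $U_\theta$ changes its output law by at most $0.01$. Thus for some $\theta\in\Theta$ its error is at least $\rho/(2560n)$ with probability at least $0.88$. ∎

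## C Proofs for Section 4

### C.1 Limited Independence plus Noise

We expand the purified state in powers of an angle of order $\sqrt\lambda$. Limited independence bounds the Taylor coefficients through order $h$, and unitarity bounds the remainder.

**Proof of Theorem 4.** Defer all measurements. Let $\psi_t(f)$ be the algorithm's state after $t\le n$ queries to $f$. By induction, it is a sum of functions that each depend on at most $t$ values of $f$. Its orthogonal (Efron–Stein) decomposition under the uniform measure [18, Chapter 8] therefore has the form
$$\psi_t=\sum_{|S|\le t}\psi_{t,S},\qquad\sum_S\|\psi_{t,S}\|^2=1.$$

*Purification.* Fix $s$. Give each $\omega\in\Omega$ a register $\mathbb C^{\mathcal A}\otimes\mathbb C^2$. With $\alpha=1/|\mathcal A|$, define
$$u=\sqrt\alpha\sum_a|a,0\rangle,\qquad v_\omega=|s(\omega),1\rangle,\qquad R_\omega(\theta)=\exp\big(\theta(v_\omega u^*-uv_\omega^*)\big).$$
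Then $R_\omega(\theta)u=\cos\theta\,u+\sin\theta\,v_\omega$. If $\sin^2\theta=\lambda$, measuring these states gives $f_\lambda$ conditioned on $s$.

Let $R=\bigotimes_\omega R_\omega$. Let $O_t$ be the $t$-th query, controlled by the values in these registers, followed by the next unitary of the algorithm. Put
$$O_t(\theta)=R(-\theta)O_tR(\theta),\qquad\Phi_t(\theta)=O_t(\theta)\cdots O_1(\theta)\big(\psi_0\otimes u^{\otimes\Omega}\big).$$
Adjacent rotations cancel, and the last one acts only on the input registers. Hence the algorithm's part of $\Phi_n(\theta)$ is its final state on $f_\lambda$ given $s$. Likewise, $\Phi_n(0)$ gives its final state on $f_0$. It suffices to bound $\mathbb E_s\|\Phi_n(\theta)-\Phi_n(0)\|$.

On the branch that queries $\omega$, all rotations in $O_t(\theta)$ except $R_\omega$ cancel. The generator of $R_\omega$ has norm one. So for real $\theta$, the operator $O_t(\theta)$ is unitary and
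$$\|\partial_\theta^jO_t(\theta)\|\le2^j. \tag{9}$$

*Low-order coefficients.* Write $\Phi_t(\theta)=\sum_{m\ge0}\theta^m\Phi_{t,m}$. We claim that
$$\mathbb E_s\|\Phi_{t,m}\|^2\le Cn^m\qquad(0\le m\le h). \tag{10}$$

Let $\Pi_a=|a\rangle\langle a|\otimes I$. For real $\theta,\phi$ and $\delta=\phi-\theta$,
$$\langle\Phi_t(\phi),\Phi_t(\theta)\rangle=\sum_{f',f}\langle\psi_t(f'),\psi_t(f)\rangle\prod_\omega\kappa_\omega\big(f'(\omega),f(\omega)\big), \tag{11}$$
where
$$\kappa_\omega(a',a)=\big\langle\Pi_{a'}R_\omega(\phi)u,\ R_\omega(\delta)\Pi_aR_\omega(\theta)u\big\rangle.$$
Substitute
$$R_\omega(\delta)=I+(\cos\delta-1)(uu^*+v_\omega v_\omega^*)+\sin\delta\,(v_\omega u^*-uv_\omega^*).$$
With $\chi_a=\mathbf 1[s(\omega)=a]$, this gives
$$
\begin{aligned}
\kappa_\omega(a',a)={}&\mathbf 1[a=a']\,\big(\alpha\cos\theta\cos\phi+\chi_a\sin\theta\sin\phi\big)\\
&+(\cos\delta-1)\big(\alpha^2\cos\theta\cos\phi+\chi_a\chi_{a'}\sin\theta\sin\phi\big)\\
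&+\alpha\sin\delta\,\big(\chi_{a'}\cos\theta\sin\phi-\chi_a\sin\theta\cos\phi\big).
\end{aligned}
$$
Every term involving $s(\omega)$ has total order at least two in $(\theta,\phi)$. Since $\mathbb E\chi_a=\alpha$ and $\mathbb E\chi_a\chi_{a'}=\alpha\mathbf 1[a=a']$, the average kernel is
$$\bar\kappa(a',a)=\gamma\,\alpha\mathbf 1[a=a']+(1-\gamma)\alpha^2,\qquad\gamma=1-(1-\cos\delta)(1+\sin\theta\sin\phi).$$

Expand the product in (11) using $\kappa_\omega=\bar\kappa+(\kappa_\omega-\bar\kappa)$. Terms with between one and $h$ centered factors have mean zero, by $h$-wise independence. Terms with more centered factors have total order at least $2h+2$. Through total order $2h+1$, the expectation of (11) therefore agrees with
$$\sum_{f',f}\langle\psi_t(f'),\psi_t(f)\rangle\prod_\omega\bar\kappa\big(f'(\omega),f(\omega)\big)=\sum_{|S|\le t}\gamma^{|S|}\|\psi_{t,S}\|^2. \tag{12}$$
The equality holds because, in each coordinate, the kernel $\bar\kappa/\alpha$ fixes constants and multiplies mean-zero functions by $\gamma$.

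For complex $|\theta|,|\phi|\le n^{-1/2}$ we have $|\gamma|\le1+C/n$, so (12) is bounded by an absolute constant. By Cauchy's estimate, its coefficient of $\theta^m\phi^m$ is at most $Cn^m$. The same coefficient in (11) is $\|\Phi_{t,m}\|^2$. This proves (10).

*The remainder.* Take $\theta=\arcsin\sqrt\lambda\le\frac\pi2\sqrt\lambda$, and let $Q_t=\sum_{m\le h}\theta^m\Phi_{t,m}$. The vector $Q_t$ is obtained from $\sum_{m\le h}\theta^mO_t(\theta)\Phi_{t-1,m}$ by replacing $O_t(\theta)$, in term $m$, with its Taylor polynomial of degree $h-m$. By (9) and $2^j/j!\le2$,
$$\|O_t(\theta)Q_{t-1}-Q_t\|\le2\theta^{h+1}\sum_{m\le h}\|\Phi_{t-1,m}\|.$$
Each $O_t(\theta)$ is unitary and $Q_0=\Phi_0(\theta)$, so these errors add over the $n$ steps. By (10),
$$\mathbb E_s\|\Phi_n(\theta)-Q_n\|\le C_h\,\theta^{h+1}n^{1+h/2}\le C_h'\sqrt{n^{h+2}\lambda^{h+1}}.$$
Finally, (10) and $\lambda\le1/n$ give
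$$\mathbb E_s\|Q_n-\Phi_n(0)\|\le C\sum_{m=1}^h(\theta\sqrt n)^m\le C_h\sqrt{n\lambda}.$$
Adding the two bounds proves the theorem. ∎

### C.2 The Price of Adaptation

**Proof of Theorem 5.** Let $p'=\min\{p,2h+1\}$, so that $2h<p'<2h+2$. Set $\lambda=c_0n^{-(h+2)/(h+1)}$, with $c_0$ small enough that the bound in Theorem 4 is at most $0.1$.

*The input.* Let $q$ be a prime, and let $\Omega=\mathcal A=\mathbb F_q$ with $P$ uniform. Index $q^h$ coordinates by the polynomials $j$ of degree less than $h$. For $f:\mathbb F_q\to\mathbb F_q$, define
$$X_j(\omega)=\mathbf 1[f(\omega)=j(\omega)].$$
Any further coordinates are zero. Note that $\sigma_j\le\sqrt{\mu_j}$. Each call to $B_X$ is one query to $f$, and $U_P$ is fixed. Let $s$ be a uniformly random polynomial of degree less than $h$. Its values are $h$-wise independent and uniform.

Generate $f_\lambda$ by overwriting a uniform function $f_0$ with $s$ at each point with probability $\lambda$. A polynomial $j\ne s$ agrees with $s$ at fewer than $h$ points. Its number of agreements with $f_0$ is $\mathrm{Bin}(q,1/q)$, whose moments are bounded independently of $q$. Hence under $f_\lambda$,
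$$\mathbb E\sum_{j\ne s}\mu_j^{p'/2}\le Cq^{h-p'/2}.$$
Under $f_0$, the same bound holds for the sum over all $j$.

Since $p'>2h$, we can choose $q$ polynomial in $n$ so that this bound is at most $0.01(\sqrt\lambda/n)^{p'}$ and $q\lambda$ exceeds a large constant. Markov's and Chernoff's inequalities then give:

- Under $f_\lambda$, with probability at least $0.98$, we have $\mu_s\in[\lambda/2,2\lambda]$ and $\|(\sqrt{\mu_j})_{j\ne s}\|_{p'}\le\sqrt\lambda/n$.
- Under $f_0$, with probability at least $0.99$, we have $\|(\sqrt{\mu_j})_j\|_{p'}\le\sqrt\lambda/n$. In particular, $\|\mu\|_\infty\le\lambda/n^2$.

*The informed estimator.* On either event, $\mathrm{opt}_n(\sigma(X))\le C_1\sqrt\lambda/n$. To see this, estimate the coordinate with the largest variance bound by the scalar case of Fact 1, using $n/2$ queries and $\delta=0.1$. Estimate every other coordinate by the median of $2h+1$ samples.

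By Chebyshev's inequality, such a median errs by more than $x\sigma_j$ with probability at most $2^{2h+1}x^{-2h-2}$. Its error thus has $p'$-th moment at most $C\sigma_j^{p'}$. Markov's inequality and $\|\cdot\|_p\le\|\cdot\|_{p'}$ give the claimed bound.

*The uninformed estimator.* Suppose an estimator meets Definition 1 with $\Gamma\le n\sqrt\lambda/(8C_1)$. On either event above, its error is at most $\lambda/8$ with probability at least $2/3$. Accept if $\|\hat\mu\|_\infty\ge\lambda/4$. This test accepts $f_\lambda$ with probability above $0.65$, and $f_0$ with probability below $0.35$. That contradicts Theorem 4. Therefore
$$\mathrm{Price}_p(n,d)\ge\frac{n\sqrt\lambda}{8C_1}=c\,n^{\frac12-\frac1{2(h+1)}}.\qquad∎$$

**Proof of Corollary 1.** For the upper bound, run Algorithm 1 with the largest admissible parameter $n'$ whose query cost is at most $n$. When $n\ge C\log^C(2d)$, this parameter exists and $n/n'=\tilde O(1)$. The quantity $\rho$ is nondecreasing in $n$, so Theorems 2 and 3 give the bound.

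For $p\le2$, the lower bound is the trivial inequality $\mathrm{Price}_p\ge1$. For $2<p<\infty$, apply Theorem 5 with $h=r-1$.

For $p=\infty$, the median of means has error $\tilde O(\sigma_{(1)}/\sqrt n)$, while Theorem 3 gives $\mathrm{opt}_n(\sigma)\ge\sigma_{(1)}/(3000n)$. The lower bound follows from Theorem 5 with $h=\lceil1/\varepsilon\rceil$. ∎
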